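# Bayes and Gibbs Meet Near the Center Point

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gilad-Bachrach, Navot and Tishby [1] proved that for linear classifiers with a log-concave prior, the error of the *Bayes Point Machine* is at most $e-1\simeq1.718$ times that of the Bayes classifier. Under the same assumptions we reduce the factor to $2-2/e\simeq1.264$, using a single linear classifier obtained by a random step away from the center of gravity. The bound holds for every sample and every instance, and it implies the same bound on the generalization error of the deterministic *Bayes Point*. Both the old proof and the new one use only the log-concavity of one-dimensional marginals, and under this assumption we show that $2-2/e$ is optimal. We also show that the new factor can be approached with a number of posterior samples which does not depend on the dimension. Finally, when the prior and the instances are rotation invariant, we prove that the worst-case factor of the center of gravity itself tends to $2/(e\ln2)\simeq1.061$ as the dimension grows.

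## 1 Introduction

This paper concerns the cost of replacing a Bayesian vote by one classifier. A target concept is drawn from a known prior, and a learner who has seen a labeled sample must label new instances. The smallest expected error is achieved by the Bayes classifier, which follows the majority of the posterior. This vote is expensive to evaluate, and its answers need not agree with any one concept in the class. It is therefore natural to ask how much accuracy is lost by committing to a single concept.

Haussler, Kearns and Schapire [2] showed that a random concept from the posterior, the *Gibbs* classifier, loses a factor of at most 2. Herbrich, Graepel and Campbell [3] called the best single concept the *Bayes Point*. For linear classifiers their *Bayes Point Machine* (BPM) approximates it by the center of gravity of the posterior, a choice which Watkin [4] had studied by methods of statistical mechanics. Gilad-Bachrach, Navot and Tishby [1] proved that for log-concave priors BPM loses a factor of at most $e-1$. Their argument is based on the *Tukey Depth* of a point $z$ with respect to a measure $\nu$,

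$$D(z)=\inf\{\nu(H)\,:\,H\text{ is a closed half-space containing }z\}. \tag{1}$$

A point of depth $\gamma$ loses a factor of at most $(1-\gamma)/\gamma$, and the center of gravity has depth at least $1/e$ by the theorems of Grünbaum [5] and of Caplin and Nalebuff [6].

Gilad-Bachrach and Burges [7] later developed the depth approach for general classes, and Bernstein, Farhang and Yue [8] used the constant $1/e$ to derive PAC-Bayes bounds. Sharp depth bounds are now known for heavy-tailed concave measures as well (see Fradelizi et al. [9]). For the uniform prior on the ball in $\mathbb R^n$, the spherical Grünbaum inequality of Myroshnychenko, Ryabogin, Tatarko and Yaskin [10] allows one to take

$$\gamma_n=(1-1/n)^{n-1}$$

in place of $1/e$. The resulting factor still tends to $e-1$. To our knowledge, no smaller dimension-free factor was known for any way of selecting one linear classifier, including the *Bayes Point*.

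### 1.1 The results of this paper

Theorem 1 shows that a suitable point between the center of gravity and a Gibbs sample has a better guarantee than either of them. It replaces the factor $(1-\gamma)/\gamma$ by $2(1-\gamma)$. For log-concave priors this is $2-2/e$, so the bound on the excess error is divided by $e$. Theorem 2 removes the need to know the center of gravity. In any dimension, 41 posterior samples give a factor below $1.3$, and the midpoint of two samples gives a factor below $1.52$.

Theorem 3 provides a matching lower bound. For measures whose one-dimensional marginals are log-concave, no choice of a linear classifier can guarantee less than $2-2/e$, even when the distribution of the instances is known. The measure in that theorem is not itself log-concave. For log-concave posteriors, theorem 4 shows that $2-2/e$ is the exact factor of our algorithm and that no algorithm can guarantee less than $1.176$. We do not close this last gap.

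Theorem 5 returns to the unmodified BPM, in the classical setting of a uniform prior and rotation invariant instances [3, 4]. For every sample its generalization error is at most $2/(e\ln2)+O(1/n)$ times the optimum, and the constant is sharp.

In section 2 we present the algorithm and its bounds. Section 3 contains the lower bounds, section 4 treats rotation invariant instances, and section 5 discusses the results. The facts we need about concave measures and about the depth of the center of gravity are collected in appendices A and B.

### 1.2 Preliminaries and Notation

A vector $\theta\in\mathbb R^n$ gives the instance $x\in\mathbb R^n$ the label $+1$ if $\theta\cdot x>0$, and $-1$ otherwise. The *version space* of a sample $S=\{(x_i,y_i)\}$ is the convex set of all $\theta$ in the unit ball with $y_i\,\theta\cdot x_i>0$ for all $i$. We assume that it has positive prior measure. The letter $\nu$ denotes the posterior, which is the prior conditioned on this set. We always assume that hyperplanes through the origin have $\nu$-measure zero.

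For a hypothesis $h$ and a distribution $P$ of instances we write

$$\mathrm{err}(h,x)=\Pr_{c\sim\nu}[h(x)\ne c(x)],\qquad \mathrm{err}_P(h)=E_{x\sim P}\,\mathrm{err}(h,x).$$

As in [1], the error of a stochastic hypothesis is also averaged over its own randomness, which is independent of the target $c$.

Let $h_{\mathtt{opt}}$ be the Bayes classifier and let $p=\mathrm{err}(h_{\mathtt{opt}},x)\le1/2$. If $q$ is the probability that $h(x)\ne h_{\mathtt{opt}}(x)$, then

$$\mathrm{err}(h,x)=p+q(1-2p). \tag{2}$$

We denote by $h_{\mathtt{bpm}}$ the classifier given by the center of gravity of $\nu$.

## 2 The Randomized Bayes Point Machine

The center of gravity and the Gibbs classifier are weak on different instances. For the first, $q=0$ when $p<1/e$, but $q$ may equal 1 just above this value. For the second, $q=p$, which is relatively costly when $p$ is small. This suggests interpolating between the two vectors.

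**Definition 1.** *Given $z\in\mathbb R^n$ and $0<\gamma<1/2$, the* Randomized Bayes Point Machine *draws one vector $\theta\sim\nu$ and returns the linear classifier $h_{\mathtt{rbp}}$ with weights*

$$w=2\gamma\,z+(1-2\gamma)\,\theta .$$

The vector $w$ is drawn once and is then used for all predictions. If $z$ lies in the version space, so does $w$. The analysis needs considerably less than log-concavity.

**Definition 2.** *A measure $\nu$ is* marginally log-concave *if for $\theta\sim\nu$ and every $x\neq0$ the variable $\theta\cdot x$ has a log-concave density. It has* harmonic tails *if for every $x$ the function $t\mapsto1/\nu\{\theta:\theta\cdot x\ge t\}$ is convex on the interval where it is finite.*

Every continuous log-concave measure is marginally log-concave, and every marginally log-concave measure has harmonic tails (appendix A).

### 2.1 Generalization Bounds

**Theorem 1.** *Let $\nu$ have harmonic tails, let $0<\gamma<1/2$ and let $D(z)\ge\gamma$. Then for every $x\in\mathbb R^n$*

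$$\mathrm{err}(h_{\mathtt{rbp}},x)\le2(1-\gamma)\,\mathrm{err}(h_{\mathtt{opt}},x).$$

*In particular, let $\nu$ be the posterior of a continuous log-concave prior after any sample, or any other marginally log-concave measure. If $z$ is its center of gravity and $\gamma=1/e$, then for every $x$*

$$\mathrm{err}(h_{\mathtt{rbp}},x)\le\Big(2-\frac2e\Big)\,\mathrm{err}(h_{\mathtt{opt}},x).$$

In the terminology of [1], the *Bayes Depth* of $h_{\mathtt{rbp}}$ is at least $e/(2e-2)\simeq0.79$. The corresponding guarantees are $0.58$ for the center of gravity and $0.5$ for the Gibbs classifier.

*Proof.* For $x=0$ both errors vanish, so let $x\ne0$. Let $\sigma=-h_{\mathtt{opt}}(x)$ be the minority label, and put

$$F(t)=\nu\{\theta:\sigma\,\theta\cdot x\ge t\}.$$

The Bayes error is $p=F(0)$. Let $t_0=\sigma\,z\cdot x$, and define $t_1$ by

$$2\gamma\,t_0+(1-2\gamma)\,t_1=0 .$$

By (1) we have $F(t_0)\ge\gamma$. The vector $w$ can predict $\sigma$ only if $\sigma\,w\cdot x\ge0$, which is the event $\sigma\,\theta\cdot x\ge t_1$. Hence $q\le F(t_1)$.

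If $q=0$ there is nothing to prove. Otherwise $F$ is positive at $t_0$ and $t_1$, and therefore also at $0$. Convexity of $1/F$ gives

$$\frac1p\le\frac{2\gamma}{F(t_0)}+\frac{1-2\gamma}{F(t_1)}\le2+\frac{1-2\gamma}{q}.$$

Multiplying by $pq$ we get $q(1-2p)\le(1-2\gamma)p$, and (2) yields the first statement. The second follows from theorem 6(a) in appendix B. □

The randomness can be removed once the error is averaged over the instances.

**Corollary 1.** *For a continuous log-concave prior, any sample and any distribution $P$, there is a fixed vector $w$ in the version space with*

$$\mathrm{err}_P(w)\le(2-2/e)\,\mathrm{err}_P(h_{\mathtt{opt}}).$$

*In particular, the* Bayes Point *satisfies this bound.*

*Proof.* Integrate theorem 1 over $x\sim P$. By Fubini's theorem the bound holds for the mean of $\mathrm{err}_P(w)$ over $w$. Hence it holds for a set of vectors $w$ of positive probability. □

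### 2.2 Examples

Theorem 1 also improves the factors which follow from the more recent depth bounds.

*Example 1.* Heavy-tailed priors

Let the prior be a continuous $\rho$-concave measure on $\mathbb R^n$ with $-1<\rho<0$ (here we drop the restriction to the unit ball). The posterior is $\rho$-concave, so it has harmonic tails. By theorem 6(c) its center of gravity has depth at least $\gamma=(1+\rho)^{-1/\rho}$. The factor $(1-\gamma)/\gamma$ tends to infinity as $\rho\to-1$, whereas $2(1-\gamma)$ stays below 2.

*Example 2.* The uniform prior

Let $n\ge3$, let the sample be nonempty, and let $v$ be the unit vector in the direction of the center of gravity. By lemma 3 in appendix B, $\theta\cdot v>0$ on the version space. We may thus represent the classifier $\theta$ by $\theta/(\theta\cdot v)=v+\xi$ with $\xi\perp v$. The density of $\xi$ is proportional to $(1+\|\xi\|^2)^{-n/2}$ on a convex subset of $v^\perp$, so this representation of the posterior has harmonic tails by fact (F2) in appendix A. By theorem 6(d), the depth of $v$ is at least $\gamma_n$.

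Theorem 1 with $z=v$ therefore gives the factor $2(1-\gamma_n)$, in place of the factor $(1-\gamma_n)/\gamma_n$ which follows from [1, 10]. For $n=3$ this is $10/9$ in place of $5/4$.

### 2.3 Computational Complexity

The bound of [1] requires a deep point. Bertsimas and Vempala [11] find one by averaging a number of samples proportional to the dimension. Our guarantee can be approached without ever finding such a point.

**Theorem 2.** *Let $\nu$ be marginally log-concave and let $\theta_0,\theta_1,\dots$ be independent samples from $\nu$. Put $\lambda=1-2/e$ and $\beta=(1-\lambda)/\lambda\simeq2.784$. For $k\ge3$, the vector $w=\lambda\theta_0+\frac{1-\lambda}{k}\sum_{i=1}^k\theta_i$ satisfies, for every $x$,*

$$\mathrm{err}(w,x)\le\Big(1+\lambda\exp\frac{\beta^2}{2(k-\beta)}\Big)\,\mathrm{err}(h_{\mathtt{opt}},x).$$

*The vector $w=(\theta_0+\theta_1)/2$ satisfies $\mathrm{err}(w,x)\le1.52\,\mathrm{err}(h_{\mathtt{opt}},x)$ for every $x$.*

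The first factor is $2-2/e+O(1/k)$, and it is below $1.3$ for $k=40$. The proof compares a log-concave variable with an exponential one, a method which goes back to van Zwet [12] and to Barlow and Proschan [13].

*Proof.* Fix $x\ne0$ and let $\sigma$ be the minority label. If $p=0$ then $q=0$, so assume $p>0$ and put $t=\ln(1/p)$. By lemma 2 in appendix A we can write $\sigma\,\theta_i\cdot x=g(\tau_i)$, where $g$ is concave and strictly increasing and the $\tau_i$ are independent standard exponential variables. Since $\Pr[g(\tau_i)\ge0]=e^{-t}$, we have $g(t)=0$. For any convex combination $w=\sum a_i\theta_i$, Jensen's inequality gives $\sigma\,w\cdot x\le g(\sum a_i\tau_i)$. Hence

$$q\le\Pr\Big[\sum a_i\tau_i\ge t\Big]. \tag{3}$$

For the first vector, condition on $\tau_1,\dots,\tau_k$ and use $\Pr[\tau_0\ge u]\le e^{-u}$, which holds for all real $u$. Since $1/\lambda=1+\beta$, we obtain

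$$q\le e^{-t/\lambda}\,E\exp\Big(\frac\beta k\sum_{i=1}^k\tau_i\Big)=p^{1+\beta}\Big(1-\frac\beta k\Big)^{-k}.$$

The function $p^\beta(1-2p)$ is maximal at $p=\beta/(2\beta+2)=1/e$, where it equals $\lambda e^{-\beta}$. Therefore

$$\frac{q(1-2p)}p\le\lambda\exp\Big(-\beta-k\ln\big(1-\tfrac\beta k\big)\Big)\le\lambda\exp\frac{\beta^2}{2(k-\beta)},$$

by the power series of the logarithm. Now apply (2).

For the midpoint, (3) gives $q\le(1+2t)e^{-2t}$. The inequality $u\le e^{u-1}$ at $u=(1+2t)/4$ gives $1+2t\le4e^{-3/4}e^{t/2}$. Thus

$$\frac{q(1-2p)}p\le4e^{-3/4}\sqrt p\,(1-2p)\le\frac{8e^{-3/4}}{3\sqrt6}<0.52 .$$

□

## 3 Lower Bounds

We now ask how far the factor can be reduced. We first show that theorem 1 is optimal under its own assumptions, and then consider posteriors of the uniform prior.

### 3.1 Marginally Log-Concave Measures

**Theorem 3.** *Let $d\ge3$ and $n=d^2-1$. There is a marginally log-concave measure $\nu$ on the unit ball of $\mathbb R^n$, whose center of gravity has depth at least $\gamma_d$, and there is a distribution $P$, such that every $w\in\mathbb R^n$ satisfies*

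$$\mathrm{err}_P(w)\ge2(1-\gamma_d)\,\mathrm{err}_P(h_{\mathtt{opt}})>0 .$$

Thus theorem 1 holds with equality on average over $P$, and no linear classifier, fixed or random, does better. Since $\gamma_d\to1/e$, the worst-case factor of the *Bayes Point* over marginally log-concave measures is exactly $2-2/e$. The construction uses the known fact that a Hermitian form at a random unit vector is distributed as a projection of a simplex (see [14]).

*Proof.* Identify $\mathbb R^n$ with the space of $d\times d$ Hermitian matrices of trace zero, with the inner product $A\cdot B=\mathrm{tr}(AB)$. For a unit vector $u\in\mathbb C^d$ put $\Pi_u=uu^*-I/d$, so that $\|\Pi_u\|^2=1-1/d$. Let $u$ be uniform on the unit sphere of $\mathbb C^d$. Let $\nu$ be the distribution of $\Pi_u$, and let $P$ be the distribution of $-\Pi_u$.

Let $A\ne0$ have eigenvalues $a_1,\dots,a_d$, whose sum is zero. By unitary invariance, $A\cdot\Pi_u=u^*Au$ is distributed as $\sum a_i|u_i|^2$. The vector $(|u_1|^2,\dots,|u_d|^2)$ is uniform on the standard simplex of dimension $d-1$, because the squared moduli of independent standard complex Gaussians are independent exponentials. So $A\cdot\Pi_u$ is distributed as a nonconstant linear function on this simplex which vanishes at its center. It therefore has a log-concave density and mean zero, and theorem 6(b) gives

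$$\Pr_u[A\cdot\Pi_u\ge0]\ge\gamma_d . \tag{4}$$

This proves the claims about $\nu$. Note that (4) also holds for $A=0$.

The target $\Pi_u$ gives the instance $-\Pi_v$ the label $-1$ exactly when $|u^*v|^2\ge1/d$. For every $v$ this has probability $(1-1/d)^{d-1}=\gamma_d<1/2$. Hence on the support of $P$ the Bayes classifier always predicts $+1$, with error $\gamma_d$.

On the other hand, by (4) with $A=w$, every $w$ predicts $-1$ on a set of instances of $P$-measure at least $\gamma_d$. Averaging (2) over $P$ gives

$$\mathrm{err}_P(w)\ge\gamma_d+\gamma_d(1-2\gamma_d)=2(1-\gamma_d)\gamma_d .$$

□

### 3.2 Log-Concave Measures

**Theorem 4.** *For every $\varepsilon>0$ there are a dimension $n$ and a sample for which the posterior of the uniform prior has the following properties.*

*(a) For every fixed $w$ there is an $x$ with $\mathrm{err}(w,x)>(e-1-\varepsilon)\,\mathrm{err}(h_{\mathtt{opt}},x)$.*

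*(b) There is an $x$ such that $\mathrm{err}(w,x)>(2-2/e-\varepsilon)\,\mathrm{err}(h_{\mathtt{opt}},x)$ for every rule $w=a_0z+\sum_{i=1}^ka_i\theta_i$. Here $z$ is the center of gravity, the $\theta_i$ are independent posterior samples, and $a_0,\dots,a_k$ are real numbers with sum 1.*

*(c) There is a distribution $P$ such that $\mathrm{err}_P(w)\ge1.176\,\mathrm{err}_P(h_{\mathtt{opt}})>0$ for every $w$.*

Part (a) expresses the familiar extremality of the simplex in Grünbaum's inequality. We include it because it shows that randomization is necessary in theorem 1. Part (b) shows that no other choice of weights improves on definition 1, and part (c) applies to all algorithms.

*Proof.* Let $\mathbf 1=(1,\dots,1)$, let $Q$ be the orthogonal projection onto $\mathbf 1$, and let $A=Q+\delta(I-Q)$ with $\delta>0$. Take the sample $\{(A^{-1}e_i,+1)\}_{i=1}^n$, where $e_1,\dots,e_n$ is the standard basis. Since $(A\theta)\cdot(A^{-1}x)=\theta\cdot x$, we may change coordinates and assume that $\nu$ is uniform on

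$$\{\theta:\ \text{all coordinates of }\theta\text{ are positive and }\|A\theta\|\le1\}.$$

This set is invariant under permutations of the coordinates, so $z$ is a positive multiple of $\mathbf 1$. As $\delta\downarrow0$ the set increases, up to a null set, to the simplex cut from the positive orthant by $\theta\cdot\mathbf 1<\sqrt n$.

For $0<t<n$ let $x_{i,t}=e_i-(t/n)\mathbf 1$ and $p(t)=\nu\{\theta:\theta\cdot x_{i,t}>0\}$. As $\delta\to0$, $p(t)$ converges uniformly to $(1-t/n)^{n-1}$. This function is at most $e^{-t/2}$ for $n\ge2$, and it tends to $e^{-t}$ as $n\to\infty$. We take $n$ large and then $\delta$ small. In particular $p(t)<0.47$ for $t\ge7/9$, and for these $t$ the Bayes classifier gives $x_{i,t}$ the label $-1$, with error $p(t)$.

If some coordinate $w_i$ of $w$ is not positive, then $w$ has error 1 on $e_i$, where the Bayes error is 0. Otherwise we call $w$ *positive* and scale it so that $\sum w_i=n$. Then $w$ gives $x_{i,t}$ the label $+1$ exactly when $t<w_i$.

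(a) Fix $t<1$ close to 1. A positive $w$ has a coordinate $w_i\ge1$. On $x_{i,t}$ the ratio of the errors is $(1-p(t))/p(t)$, which is as close to $e-1$ as we wish.

(b) For the same $t$, the variable $w\cdot x_{1,t}$ is log-concave or constant, and its mean $z\cdot x_{1,t}$ is positive. Hence $q\ge1/e$ by theorem 6(a). By (2) the ratio of the errors is at least $1+(1/p(t)-2)/e$, which is as close to $2-2/e$ as we wish.

(c) Define a finite measure on instances as follows. Each $e_i$ has mass 1, and $x_{i,t}$ has mass $dt/\big(n(1-2p(t))\big)$ for $1\le i\le n$ and $7/9\le t<n$. By (2), the integrated excess error of a positive $w$ is

$$\frac1n\sum_{i=1}^n\max\Big(w_i-\frac79,\,0\Big)\ge\frac29 .$$

For any other $w$ it is at least 1. By dominated convergence, the integrated Bayes error satisfies

$$\int_{7/9}^n\frac{p(t)\,dt}{1-2p(t)}\ \longrightarrow\ \int_{7/9}^\infty\frac{e^{-t}\,dt}{1-2e^{-t}}=-\frac12\ln\big(1-2e^{-7/9}\big)<1.256 .$$

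Since $(2/9)/1.256>0.176$, normalizing the measure gives the required $P$. □

## 4 The Center of Gravity under Rotation Invariant Instances

The instances in section 3 were adapted to the posterior. When the instances have no preferred direction, the center of gravity does much better than $e-1$. Let

$$\kappa=\frac{2}{e\ln2}\simeq1.0615 .$$

**Theorem 5.** *Let the prior be uniform on the unit ball of $\mathbb R^n$, $n\geq 2$, and let $P$ be a rotation invariant distribution on $\mathbb R^n\setminus\{0\}$. There is an absolute constant $C$ such that for every sample*

$$\mathrm{err}_P(h_{\mathtt{bpm}})\le\Big(\kappa+\frac Cn\Big)\,\mathrm{err}_P(h_{\mathtt{opt}}).$$

*Moreover, the supremum over all samples of the ratio of these errors tends to $\kappa$ as $n\to\infty$.*

The sample may have any size and may be chosen by an adversary. The proof distinguishes two cases. A wide version space is nearly bisected by most hyperplanes through its center, which we show by a second moment argument in the spirit of Diaconis and Freedman [15]. For a narrow version space, the two errors are governed by mean deviations about the mean and about the median. We compare these first.

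**Lemma 1.** *If $W$ has a log-concave density on $\mathbb R$, then $E|W-EW|\le\kappa\,E|W-b|$ for every $b\in\mathbb R$.*

*Proof.* The right side is smallest when $b$ is the median. After a translation and a reflection we may assume that the median is $b=0$ and that $\mu=EW\ge0$. Let $A_\pm=E\max(\pm W,0)$ and $\alpha=A_-/A_+\le1$, so that $\mu=(1-\alpha)A_+$.

Write $W=g(\tau)$ as in lemma 2. Then $g(\ln2)=0$, and by concavity $g(\tau)\le\ell\,(\tau-\ln2)$ for some $\ell>0$. Hence $A_+\le\ell/2$ and $A_-\ge\ell(\ln2-1/2)$, which gives $\alpha\ge2\ln2-1$.

The functions $F(t)=\Pr[W>t]$ and $F_*(t)=\frac12e^{-t/(2A_+)}$ agree at $0$, and both have integral $A_+$ over $[0,\infty)$. Since $\ln(F/F_*)$ is concave, the set of $t\ge0$ where $F\ge F_*$ is an interval starting at $0$. It follows that $\int_\mu^\infty F\le\int_\mu^\infty F_*$. Therefore

$$\frac{E|W-\mu|}{E|W|}=\frac{2\int_\mu^\infty F}{(1+\alpha)A_+}\le\frac{2e^{(\alpha-1)/2}}{1+\alpha}.$$

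The last expression is decreasing on $[0,1]$ and equals $\kappa$ at $\alpha=2\ln2-1$. □

*Proof (of theorem 5).* We omit the subscript $P$, and $C$ denotes absolute constants which may change from line to line. For the empty sample all classifiers have error $1/2$. Otherwise the version space is the intersection of the ball with an open convex cone $K$ contained in a half-space.

Let $\theta$ be uniform on the unit vectors of $K$. Let $r$ and $\chi$ be independent of $\theta$, distributed as the norms of a uniform point of the ball and of a standard Gaussian vector respectively. Then $r\theta$ is uniform on the version space, and $\chi\theta$ is a standard Gaussian vector conditioned on $K$. We have $Er^k=n/(n+k)$ and $E\chi\ge\sqrt{n-1}$.

Let $v=E\theta/\|E\theta\|$, the direction of the center of gravity. Write

$$\theta=\theta_0v+\eta,\qquad \eta\perp v,\qquad s=E\|\eta\| .$$

Then $E\eta=0$, and $0<\theta_0\le1$ by lemma 3. Fact (F3), applied to the log-concave vector $r\eta$, shows that

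$$E\,N(\eta)^k\le C\,(E\,N(\eta))^k\quad\text{for every seminorm }N\text{ and }k=2,3. \tag{5}$$

Two classifiers at angle $\alpha$ disagree with probability $\alpha/\pi$, so $\mathrm{err}(h_{\mathtt{bpm}})=\frac1\pi E\arcsin\|\eta\|$. Since $b\le\arcsin b\le b+b^3$ on $[0,1]$, (5) and the factor $e-1<2$ of [1] give

$$\mathrm{err}(h_{\mathtt{bpm}})\le\frac s\pi+Cs^3,\qquad \mathrm{err}(h_{\mathtt{opt}})\ge\frac s{2\pi}. \tag{6}$$

*Reduction to thresholds.* Labels depend only on the direction of $x$, so we may take $x$ to be standard Gaussian. Write $x=y-tv$, where $y$ is standard Gaussian in $v^\perp$ and $t$ is an independent standard normal variable with distribution function $\Phi$. For a fixed $y\ne0$ put

$$U=\eta\cdot y,\qquad T=U/\theta_0,\qquad u=E_\theta|U|,$$

and let $a=a(y)$ be the median of $T$. The target predicts $+1$ when $t<T$, the Bayes classifier when $t<a$, and $h_{\mathtt{bpm}}$ when $t<0$. Integrating over $y$ first and using (5), we have

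$$E_yu=\sqrt{2/\pi}\;s,\qquad E_yu^k\le Cs^k\quad(k=2,3). \tag{7}$$

We also claim that

$$|a|\le8u\quad\text{if }s\le1/5 . \tag{8}$$

Indeed, $\Pr[\theta_0<1/2]=\Pr[\|\eta\|>\sqrt3/2]\le1/4$ by Markov's inequality, while $\Pr[|T|\ge|a|]\ge1/2$. So $|U|\ge|a|/2$ with probability at least $1/4$.

*Wide version spaces.* Let $Z=\chi\eta$ and $\zeta=E\|Z\|=s\,E\chi$, and suppose that $\zeta\ge1$. Put $p_y=\Pr_\theta[U>0]$. Given $y$, the two classifiers disagree only for $t$ between $0$ and $a$. For such $t$, $\Pr_\theta[T>t]$ lies between $p_y$ and $1/2$. By (2) and the Cauchy–Schwarz inequality,

$$\mathrm{err}(h_{\mathtt{bpm}})-\mathrm{err}(h_{\mathtt{opt}})\le E_y\big[|2p_y-1|\min(1,|a|)\big]\le Cs\,\big(E_y(2p_y-1)^2\big)^{1/2}. \tag{9}$$

Here we used $E_y\min(1,a^2)\le Cs^2$. This follows from (7) and (8) if $s\le1/5$, and is trivial otherwise.

Let $Z'$ be an independent copy of $Z$. Then

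$$E_y(2p_y-1)^2=E\big[\mathrm{sign}(Z\cdot y)\,\mathrm{sign}(Z'\cdot y)\big]=\frac2\pi E\arcsin\frac{Z\cdot Z'}{\|Z\|\|Z'\|}\le E\frac{|Z\cdot Z'|}{\|Z\|\|Z'\|}.$$

By fact (F4), $\mathrm{Var}\|Z\|\le1$ and the covariance matrix of $Z$ is at most $I$. Since $EZ=0$, we get $E(Z\cdot Z')^2\le E\|Z'\|^2\le\zeta^2+1$. Separating the event that one of the two norms is below $\zeta/2$ and applying Chebyshev's inequality gives

$$E_y(2p_y-1)^2\le\frac8{\zeta^2}+\frac{4\sqrt{\zeta^2+1}}{\zeta^2}\le\frac{14}\zeta .$$

By (6) and (9), the ratio of the errors is at most $1+C/\sqrt\zeta$. Since $\kappa>1$, there is an absolute constant $\zeta_0\geq1$ such that the ratio is at most $\kappa$ whenever $\zeta\ge\zeta_0$.

*Narrow version spaces.* Suppose now that $\zeta<\zeta_0$, so that $s^2\le C/n$. For bounded $n$ the desired inequality follows from the factor $e-1$ by enlarging $C$. We may therefore assume that $s\le1/5$.

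Given $y$, the Bayes error is $E_\theta|\Phi(T)-\Phi(a)|$. The interval between $a$ and $T$ contains the interval between $a$ and

$$a+\theta_0(T-a)=(1-\theta_0)a+U .$$

This subinterval has length $|U-a\theta_0|\le|a|+|U|$, and all its points have absolute value at most $|a|+|U|$. Using $\sqrt{2\pi}\,\Phi'(t)\ge1-t^2/2$, and then (5) and (8), we get

$$\sqrt{2\pi}\,E_\theta|\Phi(T)-\Phi(a)|\ge E_\theta|U-a\theta_0|-\tfrac12E_\theta(|a|+|U|)^3\ge E_\theta|U-a\theta_0|-Cu^3 . \tag{10}$$

For fixed $y$, the variable $W=r(U-a\theta_0)=r\theta\cdot(y-av)$ has a log-concave density, and $EW=-a\,E[r\theta_0]$. Since $1-\theta_0\le\|\eta\|^2$,

$$E\big|r\theta_0-E[r\theta_0]\big|\le2E[1-r\theta_0]\le\frac2{n+1}+2E\|\eta\|^2\le\frac Cn .$$

Lemma 1 with $b=0$, together with (8), now gives

$$\kappa\,E_\theta|U-a\theta_0|\ge\kappa\,E|W|\ge E|W-EW|\ge\frac n{n+1}\,u-\frac{C|a|}n\ge u-\frac{Cu}n .$$

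Substitute this in (10) and average over $y$, using (7) and $s^2\le C/n$. The result is

$$\kappa\,\mathrm{err}(h_{\mathtt{opt}})\ge\frac s\pi-\frac{Cs}n .$$

By the first part of (6), $\mathrm{err}(h_{\mathtt{bpm}})\le\kappa\,\mathrm{err}(h_{\mathtt{opt}})+Cs/n$. The second part of (6) completes the proof of the upper bound.

*Sharpness.* Fix $n$. Let $\Delta=\{\xi\in\mathbb R^{n-1}:\xi_i>0,\ \sum\xi_i<1\}$ and

$$L\xi=\big(\delta(\xi_1-\tfrac1n),\ \delta^2(\xi_2-\tfrac1n),\ \dots,\ \delta^2(\xi_{n-1}-\tfrac1n)\big).$$

The cone generated by the vectors $(1,L\xi)$, $\xi\in\Delta$, is an intersection of $n$ open half-spaces, so it arises from a sample of size $n$. Under the posterior, $\xi$ has density proportional to $(1+\|L\xi\|^2)^{-n/2}=1+O(\delta^2)$ as $\delta\to0$. Since $L\xi$ has mean zero under the uniform measure on $\Delta$, the center of gravity makes an angle $O(\delta^2)$ with $(1,0,\dots,0)$.

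For fixed $b$, the angle between $(1,L\xi)$ and $(1,\delta(b-1)/n,0,\dots,0)$ is $\delta|\xi_1-b/n|+O(\delta^2)$. Taking $b=1$ evaluates the error of $h_{\mathtt{bpm}}$, and taking $b=\ln2$ bounds the Bayes error from above. Letting $\delta\to0$, the supremum of the ratio is at least

$$\frac{E|n\xi_1-1|}{E|n\xi_1-\ln2|},\qquad\xi\text{ uniform on }\Delta .$$

As $n\to\infty$, $n\xi_1$ converges in distribution to a standard exponential variable $\tau$, with bounded second moments. The quotient therefore tends to $E|\tau-1|/E|\tau-\ln2|=(2/e)/\ln2=\kappa$. □

## 5 Summary and discussion

We have shown that under a log-concave prior, committing to one linear classifier costs a factor of at most $2-2/e$. For the analysis through *Tukey Depth* alone, $e-1$ is the limit, since it is the best pointwise factor of any fixed vector. One additional posterior sample overcomes this limit, and the new factor is exact for marginally log-concave measures. For a uniform prior and rotation invariant instances in high dimension, the center of gravity needs no randomization: whatever the sample, its error exceeds the optimum by at most about six percent.

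Two questions remain open. The first is the worst-case factor of the *Bayes Point* over fully log-concave posteriors, which we have placed between $1.176$ and $1.265$. By theorem 3, a smaller upper bound would have to use more than the log-concavity of one-dimensional marginals. The second is whether the term $C/n$ in theorem 5, whose constant we have not computed, can be removed.

## References

1. Gilad-Bachrach, R., Navot, A., Tishby, N.: Bayes and Tukey meet at the center point. In: COLT (2004)
2. Haussler, D., Kearns, M., Schapire, R.E.: Bounds on the sample complexity of Bayesian learning using information theory and the VC dimension. Machine Learning **14** (1994) 83–113
3. Herbrich, R., Graepel, T., Campbell, C.: Bayes point machines. Journal of Machine Learning Research **1** (2001) 245–279
4. Watkin, T.L.H.: Optimal learning with a neural network. Europhysics Letters **21** (1993) 871–876
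5. Grünbaum, B.: Partitions of mass-distributions and of convex bodies by hyperplanes. Pacific Journal of Mathematics **10** (1960) 1257–1261
6. Caplin, A., Nalebuff, B.: Aggregation and social choice: a mean voter theorem. Econometrica **59** (1991) 1–23
7. Gilad-Bachrach, R., Burges, C.J.C.: Classifier selection using the predicate depth. Journal of Machine Learning Research **14** (2013) 3591–3618
8. Bernstein, J., Farhang, A., Yue, Y.: Kernel interpolation as a Bayes point machine. arXiv:2110.04274
9. Fradelizi, M., Langharst, D., Liu, J., Marín Sola, F., Tang, S.: Grünbaum's inequality for Gaussian and convex probability measures. arXiv:2507.06759 (2025)
10. Myroshnychenko, S., Ryabogin, D., Tatarko, K., Yaskin, V.: The spherical Grünbaum inequality. arXiv:2607.16924 (2026)
11. Bertsimas, D., Vempala, S.: Solving convex programs by random walks. Journal of the ACM **51** (2004) 540–556
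12. van Zwet, W.R.: Convex Transformations of Random Variables. Mathematisch Centrum, Amsterdam (1964)
13. Barlow, R.E., Proschan, F.: Mathematical Theory of Reliability. Wiley (1965)
14. Dunkl, C.F., Gawron, P., Holbrook, J.A., Puchała, Z., Życzkowski, K.: Numerical shadows: measures and densities on the numerical range. Linear Algebra and its Applications **434** (2011) 2042–2080
15. Diaconis, P., Freedman, D.: Asymptotics of graphical projection pursuit. Annals of Statistics **12** (1984) 793–815
16. Prékopa, A.: On logarithmic concave measures and functions. Acta Sci. Math. (Szeged) **34** (1973) 335–343
17. Borell, C.: Convex set functions in $d$-space. Periodica Mathematica Hungarica **6** (1975) 111–136
18. Borell, C.: Convex measures on locally convex spaces. Arkiv för Matematik **12** (1974) 239–252
19. Brascamp, H.J., Lieb, E.H.: On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. Journal of Functional Analysis **22** (1976) 366–389

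## A Concave Measures

A probability measure $\nu$ is *$\rho$-concave* if

$$\nu(\alpha A+(1-\alpha)B)\ge\big[\alpha\,\nu(A)^\rho+(1-\alpha)\,\nu(B)^\rho\big]^{1/\rho}$$

for all $0<\alpha<1$ and all Borel sets $A,B$ of positive measure. The limiting case $\rho=0$ is log-concavity. The condition becomes weaker as $\rho$ decreases, and it is preserved by conditioning on a convex set. We use the following standard facts.

- **(F1)** Log-concavity is preserved by linear maps and by sums of independent vectors. A measure with a density is log-concave exactly when the density can be chosen log-concave [16, 17]. Consequently the tail $F$ of a log-concave density is log-concave, and $1/F$ is convex.
- **(F2)** If $f$ is a density on $\mathbb R^m$ with convex support on which $f^{-1/(m+1)}$ is convex, then its measure is $(-1)$-concave [17]. Every $(-1)$-concave measure has harmonic tails, as one sees by taking $A$ and $B$ to be parallel half-spaces.
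- **(F3)** If $X$ is a log-concave vector and $N$ is a seminorm, then $E\,N(X)^k\le C_k\,(E\,N(X))^k$, where $C_k$ depends only on $k\geq1$ [18].
- **(F4)** If $G$ is a standard Gaussian vector conditioned on a convex set and $f$ is 1-Lipschitz, then $\mathrm{Var}\,f(G)\le1$ [19].

The next lemma is also classical [12, 13].

**Lemma 2.** *If $W$ has a log-concave density on $\mathbb R$, then $W=g(\tau)$ almost surely, where $\tau$ is a standard exponential variable and $g$ is concave and strictly increasing on $(0,\infty)$.*

*Proof.* The function $H(t)=-\ln\Pr[W>t]$ is convex by (F1). It is an increasing bijection from the interior of the support of $W$ onto $(0,\infty)$. Take $\tau=H(W)$ and $g=H^{-1}$. □

## B Mean Voter Theorems

We first record an elementary property of cones, which is used in example 2 and in theorem 5.

**Lemma 3.** *Let $K$ be a nonempty open convex cone contained in a half-space. Let $v$ be the unit vector in the direction of the center of gravity of its intersection with the unit ball. Then $v\cdot b>0$ for all $b\in K$.*

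*Proof.* Let $G$ be a standard Gaussian vector conditioned on $K$, so that $EG$ is a positive multiple of $v$. Let $b\in K$ be a unit vector. Then $K+tb\subseteq K$ for $t\ge0$. Hence, given the component of $G$ orthogonal to $b$, the variable $G\cdot b$ is a standard normal conditioned on an interval unbounded above, and its mean is nonnegative. So $v\cdot b\ge0$ on $K$, and the inequality is strict because $K$ is open. □

The following known depth bounds are stated in our notation.

**Theorem 6.** *Let $z$ be the center of gravity of $\nu$.*

*(a) (Caplin and Nalebuff [6], applied to each marginal.) If $\nu$ is marginally log-concave, then $D(z)\ge1/e$.*

*(b) (Grünbaum [5].) If $\nu$ is uniform on a convex body of dimension $m$, then $D(z)\ge(m/(m+1))^m$.*

*(c) (Brunel, Ohta and Serres; see [9, Theorem 1.4].) If $\nu$ is $\rho$-concave with $-1<\rho<0$, then $D(z)\ge(1+\rho)^{-1/\rho}$.*

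*(d) (Myroshnychenko et al. [10, Theorem 1.1].) Let $n\ge3$, let $K\subset\mathbb R^n$ and $v$ be as in lemma 3, and let $\nu$ be uniform on the unit vectors of $K$. Then $\nu\{\theta:\theta\cdot y\ge0\}\ge\gamma_n$ for every $y\perp v$.*

Part (d) is stated in [10] for spherical convex bodies contained in an open hemisphere. To obtain the form above, apply it to the unit vectors of $\overline K$ with $\theta\cdot v\ge1/j$. The centers $v_j$ of these sets tend to $v$, so one can choose $y_j\perp v_j$ with $y_j\to y$ and let $j\to\infty$.
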